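# A Short Proof of the Generalization Bound for Kernel Recursive Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of the data-dependent generalization bound of Engel, Mannor and Meir for the Kernel Recursive Least Squares (KRLS) algorithm. The proof studies a single random variable, the largest generalization gap after a norm penalty is subtracted, using one martingale estimate and Markov's inequality. It needs no Rademacher averages, symmetrization, contraction or union bound over norms. The resulting bound is stronger than the original: the $\log\log$ term and its free parameter disappear, the constants are smaller, and a second moment replaces the exponential moment condition. We also prove, in a few lines each, the theorems on the finiteness of the KRLS dictionary and on its relation to kernel PCA.

**Keywords:** kernel methods, recursive least-squares, sparsification, generalization bounds, unbounded losses

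## 1 Introduction

The KRLS algorithm of Engel, Mannor and Meir [2] fits a predictor

$$f_{\mathbf w}(\mathbf x)=\langle \mathbf w,\phi(\mathbf x)\rangle$$

to a stream of examples $(\mathbf x_1,y_1),(\mathbf x_2,y_2),\dots$ in $\mathcal X\times\mathbb R$. Here $\phi$ is the feature map of a Mercer kernel $k$. It takes values in a separable real Hilbert space $\mathcal H$ and satisfies $k(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$. To keep each update cheap, the algorithm expands $\mathbf w$ in a subset of the inputs, called the dictionary.

Three theorems are established in [2], whose report version we follow for numbering. The dictionary stays finite (Theorem 2.1). Its span nearly contains the leading principal directions of the data (Theorem 2.4). Finally, the expected squared error of $f_{\mathbf w}$ is at most its training error plus an explicit term of order $n^{-1/2}$ depending on $\|\mathbf w\|$ (Theorem 4.3). We treat the last as the main theorem, since it is the guarantee on prediction and has by far the longest proof.

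That proof has four ingredients: (i) a concentration and symmetrization theorem for unbounded losses, quoted from Meir and Zhang [9]; (ii) a contraction step from squared losses to linear functions; (iii) a quoted bound on the Rademacher complexity of a ball; and (iv) a union bound over infinitely many radii, also taken from [9].

The contribution of this note is a proof that replaces these ingredients by two short lemmas. The squared loss is a quadratic polynomial in $\mathbf w$, so Markov's inequality, applied to its coefficients, controls all $\mathbf w$ at once with probability $1/2$. Concentration then raises $1/2$ to $1-\delta$. The weight vectors never have to be sorted by norm.

Section 2 treats the two dictionary theorems. Section 3, which is independent of it, proves the main theorem. Section 4 discusses related work.

## 2 On-Line Sparsification

### 2.1 The Procedure

Fix $\nu>0$. The first input enters the dictionary. A later input $\mathbf x_t$ enters exactly when

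$$\operatorname{dist}\big(\phi(\mathbf x_t),\ \operatorname{span}\phi(\mathcal D_{t-1})\big)^2>\nu, \tag{2.1}$$

where $\mathcal D_{t-1}$ is the dictionary after $t-1$ inputs. Nothing is ever removed.

### 2.2 Finiteness of the Dictionary

**Theorem 2.1** ([2, Theorem 2.1]). *If $k$ is continuous and $\mathcal X$ is a compact metric space, for instance a compact subset of a Banach space, then every input sequence produces a finite dictionary.*

**Proof** Otherwise the dictionary points, listed in order of admission, have a convergent subsequence $\mathbf u_1,\mathbf u_2,\dots$. Since $\mathbf u_j$ was present when $\mathbf u_{j+1}$ was admitted,

$$\nu<\|\phi(\mathbf u_{j+1})-\phi(\mathbf u_j)\|^2=k(\mathbf u_{j+1},\mathbf u_{j+1})-2k(\mathbf u_{j+1},\mathbf u_j)+k(\mathbf u_j,\mathbf u_j)\longrightarrow 0,$$

a contradiction. ∎

### 2.3 Relation to Kernel PCA

Let $P$ be the orthogonal projection onto $\operatorname{span}\phi(\mathcal D_t)$. Write the empirical covariance as

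$$\mathbf C=\frac1t\sum_{s=1}^t\phi(\mathbf x_s)\phi(\mathbf x_s)^\top=\sum_i\lambda_i\psi_i\psi_i^\top, \tag{2.2}$$

with orthonormal eigenvectors $\psi_i$ and eigenvalues $\lambda_i>0$.

**Theorem 2.2.** *We have $\sum_i\lambda_i(1-\|P\psi_i\|^2)\le\nu$. In particular, $\|P\psi_i\|^2\ge1-\nu/\lambda_i$ for every $i$, which is [2, Theorem 2.4].*

**Proof** Put $Q=I-P$. Each $\mathbf x_s$ with $s\le t$ either was admitted or failed the test (2.1), so $\|Q\phi(\mathbf x_s)\|^2\le\nu$. Computing the trace of $Q\mathbf CQ$ from both expressions in (2.2) gives

$$\sum_i\lambda_i\|Q\psi_i\|^2=\frac1t\sum_{s=1}^t\|Q\phi(\mathbf x_s)\|^2\le\nu. \qquad ∎$$

### 2.4 Comparison to Other Proofs

The original proofs of these two theorems are already short, and ours use only standard devices. The separation of dictionary points is the observation of [2]. Applying it along a subsequence avoids the continuity of $\phi$, the compactness of $\phi(\mathcal X)$, and the comparison of covering and packing numbers. The trace identity is the usual calculation of reconstruction error in PCA, and it replaces the analysis of the residual Gram matrix in [2]. Honeine [4] bounds the error on individual principal axes for several admission rules. Sun, Gomez and Schmidhuber [10] study the size of the dictionary for random inputs without compactness.

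## 3 The Generalization Bound

Let $z_i=(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. As in [2], assume $k(\mathbf x,\mathbf x)\le B$ for all $\mathbf x$. Fix a class $\mathcal F=\{f_{\mathbf w}:\mathbf w\in W\}$, where $W\subseteq\mathcal H$ is nonempty. For $z=(\mathbf x,y)$ put

$$\ell_{\mathbf w}(z)=(y-f_{\mathbf w}(\mathbf x))^2,\qquad G(z)=\sup_{\mathbf w\in W}\ell_{\mathbf w}(z),\qquad \sigma=\sqrt{\mathbf E\,G(X,Y)^2}.$$

Every supremum below is of a function continuous in $\mathbf w$. It may therefore be taken over a countable dense subset of $W$, and is measurable. Throughout, $0<\delta<1$.

**We assume only that $\sigma<\infty$.** This implies $\mathbf EY^4<\infty$, because $|Y|\le\sqrt G+\sqrt B\|\mathbf w\|$ for any $\mathbf w\in W$. Define

$$p(\mathbf w)=B\|\mathbf w\|^2+2\|\mathbf w\|\sqrt{B\,\mathbf EY^2},\qquad p_*=\inf_{\mathbf w\in W}p(\mathbf w).$$

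For a square-integrable function $h$ with values in a Hilbert space, let

$$Dh=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbf Eh-h(z_i)\big).$$

The summands are independent and centered, so

$$\mathbf E\,Dh=0,\qquad \mathbf E\|Dh\|^2\le\mathbf E\|h\|^2. \tag{3.3}$$

The random variable to be bounded is

$$Z=\sup_{\mathbf w\in W}\big\{D\ell_{\mathbf w}-3p(\mathbf w)\big\}.$$

The first lemma shows that $Z$ rarely exceeds its mean by much. It combines Yurinskii's martingale decomposition [11] with Maurer's estimate for nonnegative variables [8].

**Lemma 3.1.** *We have $\operatorname{Var}Z\le\sigma^2$. Moreover, with probability at least $1-\delta$,*
$$Z\le\mathbf EZ+\sigma\sqrt{2\log(1/\delta)}.$$

**Proof** Write $Z=\sup_{\mathbf w}\{c(\mathbf w)-n^{-1/2}\sum_j\ell_{\mathbf w}(z_j)\}$, where $c(\mathbf w)=\sqrt n\,\mathbf E\ell_{\mathbf w}-3p(\mathbf w)\le\sqrt n\,\sigma$. Let $Z^{(i)}$ be the same supremum with the term $j=i$ deleted. Since $0\le\ell_{\mathbf w}\le G$, these variables are square-integrable and

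$$0\le Z^{(i)}-Z\le G(z_i)/\sqrt n.$$

Let $\mathbf E_i$ denote expectation given $z_1,\dots,z_i$, and set $\xi_i=\mathbf E_i(Z^{(i)}-Z)$ and $\mu_i=\mathbf E_{i-1}\xi_i$. Then $0\le\xi_i\le G(z_i)/\sqrt n$, so $\mathbf E_{i-1}\xi_i^2\le\sigma^2/n$. As $Z^{(i)}$ does not involve $z_i$, we have $\mathbf E_iZ^{(i)}=\mathbf E_{i-1}Z^{(i)}$. Hence

$$d_i:=\mathbf E_iZ-\mathbf E_{i-1}Z=\mu_i-\xi_i.$$

The $d_i$ are orthogonal, sum to $Z-\mathbf EZ$, and satisfy $\mathbf Ed_i^2\le\mathbf E\xi_i^2\le\sigma^2/n$. This gives the variance bound.

For $\lambda>0$, the inequality $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, gives

$$\mathbf E_{i-1}e^{\lambda d_i}\le e^{\lambda\mu_i}\Big(1-\lambda\mu_i+\frac{\lambda^2\sigma^2}{2n}\Big)\le e^{\lambda^2\sigma^2/(2n)}.$$

Iterating, $\mathbf Ee^{\lambda(Z-\mathbf EZ)}\le e^{\lambda^2\sigma^2/2}$. Markov's inequality with $\lambda=\sqrt{2\log(1/\delta)}/\sigma$ finishes the proof. (If $\sigma=0$, the variance bound suffices.) ∎

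The second lemma bounds the mean. It does the work of symmetrization, contraction, the Rademacher estimate and the union bound over radii.

**Lemma 3.2.** $\mathbf EZ\le2\sigma$.

**Proof** Expanding the square,

$$D\ell_{\mathbf w}=\Delta-2\langle\mathbf w,U\rangle+\langle\mathbf w,V\mathbf w\rangle,$$

where $\Delta=D(y^2)$, $U=D(y\,\phi(\mathbf x))$ and $V=D(\phi(\mathbf x)\phi(\mathbf x)^\top)$. We give $V$ the Hilbert–Schmidt norm, which dominates the operator norm. By (3.3), $\mathbf E\|U\|^2\le B\,\mathbf EY^2$ and $\mathbf E\|V\|^2\le B^2$. By Markov's inequality, each of the bounds

$$\|U\|\le2\sqrt{B\,\mathbf EY^2},\qquad\|V\|\le2B$$

fails with probability at most $1/4$. When both hold, $D\ell_{\mathbf w}\le\Delta+2p(\mathbf w)$ for every $\mathbf w$, and so $Z\le\Delta-p_*$.

Thus the centered variable $T=\Delta-(Z-\mathbf EZ)$ is at least $\mathbf EZ+p_*$ with probability at least $1/2$. Using (3.3) and the variance bound of Lemma 3.1, we obtain

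$$\mathbf EZ+p_*\ \le\ 2\,\mathbf E\max(T,0)\ =\ \mathbf E|T|\ \le\ \mathbf E|\Delta|+\mathbf E|Z-\mathbf EZ|\ \le\ \sqrt{\mathbf EY^4}+\sigma. \tag{3.4}$$

Finally, for every $\mathbf w\in W$,

$$Y^2=\ell_{\mathbf w}(X,Y)+2Yf_{\mathbf w}(X)-f_{\mathbf w}(X)^2\le G(X,Y)+2\sqrt B\,\|\mathbf w\|\,|Y|.$$

Taking $L^2$ norms and then the infimum over $\mathbf w$ gives $\sqrt{\mathbf EY^4}\le\sigma+p_*$. Substitute this in (3.4) and cancel $p_*$. ∎

By the two lemmas, $Z\le\sigma\big(2+\sqrt{2\log(1/\delta)}\big)$ with probability at least $1-\delta$. Dividing by $\sqrt n$ proves the following.

**Theorem 3.3.** *Suppose that $k(\mathbf x,\mathbf x)\le B$ for all $\mathbf x$ and that $\sigma<\infty$. With probability at least $1-\delta$, every $\mathbf w\in W$ satisfies*

$$\mathbf E(Y-f_{\mathbf w}(X))^2\le\frac1n\sum_{i=1}^n(y_i-f_{\mathbf w}(\mathbf x_i))^2+\frac{3B\|\mathbf w\|^2+6\|\mathbf w\|\sqrt{B\,\mathbf EY^2}}{\sqrt n}+\sigma\,\frac{2+\sqrt{2\log(1/\delta)}}{\sqrt n}.$$

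The theorem of Engel, Mannor and Meir follows, with its exact constants, by comparing terms.

**Corollary 3.4** ([2, Theorem 4.3]). *Suppose that $k(\mathbf x,\mathbf x)\le B$ for all $\mathbf x$, and that for some $M>0$ and all $\lambda>0$,*

$$\log\mathbf E\sup_{\mathbf w\in W}\cosh\big(2\lambda\,\ell_{\mathbf w}(X,Y)\big)\le\lambda^2M^2/2. \tag{3.5}$$

*Fix $g_0>0$ and put $\tilde g(\mathbf w)=2\max(\|\mathbf w\|^2/2,\,g_0)$. With probability at least $1-\delta$, every $\mathbf w\in W$ satisfies*

$$\begin{aligned}\mathbf E(Y-f_{\mathbf w}(X))^2\le{}&\frac1n\sum_{i=1}^n(y_i-f_{\mathbf w}(\mathbf x_i))^2+\frac{4\sqrt2\,B\tilde g(\mathbf w)+8\sqrt{B\tilde g(\mathbf w)\,\mathbf EY^2}}{\sqrt n}\\&+M\sqrt{\frac{4\log\log_2(2\tilde g(\mathbf w)/g_0)+2\log(1/\delta)}{n}}.\end{aligned}$$

**Proof** Since $\cosh u\ge1+u^2/2$, condition (3.5) gives $1+2\lambda^2\sigma^2\le e^{\lambda^2M^2/2}$. Letting $\lambda\to0$ yields $\sigma\le M/2$, so Theorem 3.3 applies. Its middle term is at most the one above, because $\|\mathbf w\|^2\le\tilde g(\mathbf w)$. For the last term, put $u=\sqrt{2\log(1/\delta)}$. Then

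$$\sigma(2+u)\le M(1+u/2)\le M\sqrt{2+u^2},$$

and $2<4\log2\le4\log\log_2(2\tilde g(\mathbf w)/g_0)$ because $\tilde g(\mathbf w)\ge2g_0$. ∎

## 4 Discussion and Conclusion

The closest earlier argument is the one in [2], built on the results of Meir and Zhang [9]. It bounds a separate supremum on each ball and then combines the balls, which produces the $\log\log$ term. On the ball $\|\mathbf w\|^2\le2A$, its contraction step uses the coefficient $\sqrt{2AB}+2|y_i|$, whereas the Lipschitz constant of $u\mapsto(y_i-u)^2$ on $|u|\le\sqrt{2AB}$ is $2\sqrt{2AB}+2|y_i|$. Corollary 3.4 confirms the constants stated in [2] without relying on that step.

The individual tools used here are known. Controlling kernel least squares through the empirical means of $y\phi(\mathbf x)$ and $\phi(\mathbf x)\phi(\mathbf x)^\top$ is standard in the operator approach to learning; see De Vito et al. [1]. We claim no novelty for Lemma 3.1, whose method comes from [8, 11]. Marchina [6, 7] develops martingale inequalities for suprema of unbounded empirical processes much further. Eshima, Esposito and Paudice [3] obtain a Rademacher-type risk bound for nonnegative losses from a uniform second moment bound, so it is also known that exponential moments can be avoided. Penalties inside a supremum appear, for example, in the offset complexities of Liang, Rakhlin and Sridharan [5]. Inequality (3.4) is the classical comparison of a median with a mean.

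What this note adds is the combination in Lemma 3.2. A deterministic penalty does not affect the concentration estimate, so the penalized supremum need only be bounded with probability $1/2$. At that level of confidence, two applications of Markov's inequality handle all norms together.

One limitation is inherited from [2]. Both (3.5) and our weaker assumption $\sigma<\infty$ restrict the class $W$, and neither holds for $W=\mathcal H$ unless $\phi(X)=0$ almost surely. The bounds therefore cover the output of KRLS when it lies in a class, fixed in advance, that satisfies the assumption. For Theorem 3.3, any bounded $W$ qualifies as soon as $\mathbf EY^4<\infty$. A natural next question is whether the argument extends to the dependent samples that arise in time series prediction.
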